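# Stopping Too Early: Knot Selection in Monotone *B*-Spline Smoothing

Claude

*Autonomous unpublished manuscript*

He and Shi (1998) proved optimal rates for monotone $L_1$ splines with a prescribed number of knots. In practice they chose this number as the first local minimizer of an Akaike-type criterion. We show that this rule loses the optimal rate, whatever the penalty constant. We assume iid errors and a smooth fixed design. If the spline approximation error with $k$ knots is of exact order $k^{-m}$, $m\ge2$, then the average squared error of the selected fit is at least of order $n^{-2m/(2m+2)}$. Global minimization of the same criterion attains $n^{-2m/(2m+1)}$ when the penalty constant exceeds an explicit bound. Sharper results hold for a smooth curve with positive derivative that is not itself a spline, if the search starts beyond a fixed number of knots. The selected number then obeys a Gumbel limit law, and the error of the quadratic fit is of exact order $(\log n/n)^{3/4}$. In that setting, with the same bound on the penalty, looking $k^\alpha$ steps ahead restores the optimal rate if and only if $\alpha>1/2$.

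KEY WORDS: Early stopping; Extreme values; Information criterion; Least absolute deviation; Nonnested models; Rate of convergence.

## 1. INTRODUCTION

The accuracy of a regression spline depends above all on its number of knots. Asymptotic theory usually takes this number as given, but a working smoother must obtain it from the data. A simple way is to raise the number one step at a time and stop when a model selection criterion no longer improves.

This is the rule in the monotone smoother of He and Shi (1998). They fitted quadratic splines by least absolute deviations, placed the knots at equally spaced percentiles, and stopped at the first local minimum of an Akaike-type criterion. They proved that the squared error is $O_p(n^{-4/5})$ for twice differentiable, strictly increasing curves when the number of knots is prescribed to be of order $n^{1/5}$. Their theory does not say whether the automatic procedure attains this rate.

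Earlier work suggests that it should. Shibata (1981) and Li (1987) showed that global minimizers of such criteria are asymptotically efficient in least squares regression, and Birgé and Massart (2007) found the smallest penalty that prevents overfitting. Burman and Nolan (1995) derived Akaike-type penalties for robust regression. Less is known about searches that stop early. Hall and Marron (1991) studied local minima of cross-validation in kernel density estimation. Blanchard, Hoffmann, and Reiß (2018) analyzed early stopping along a nested sequence of models. Ruppert (2002) observed that a myopic search for the knots of a penalized spline can end prematurely. We know of no previous rate of convergence for the first local minimizer.

In this article we show that the rule loses a power of $n$. For a curve of exact smoothness $m$, its error is at least of order $n^{-2m/(2m+2)}$, the rate usually associated with two predictors. For quadratic splines, $n^{-4/5}$ is missed at every sufficiently smooth nonquadratic curve with positive derivative. The cause is that adding a knot moves all the other knots. Each move produces a fresh random fluctuation in the criterion, and these fluctuations create a local minimum long before bias and variance are in balance.

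For smooth curves we find the limit distribution of the stopping point and the distance that a search must look ahead to avoid the loss. We also show that the criterion itself is sound, and we explain the constant 2 that He and Shi chose from experience. The analysis of the global minimizer follows the lines of the work just cited. The main contributions are the results on early stopping.

Section 2 defines the selection rules. Section 3 states the results, and Section 4 works out three examples. The proofs are in the Appendix.

## 2. MONOTONE *B* SPLINES AND THREE SELECTION RULES

Consider the model
$$y_i=g(x_i)+u_i,\qquad i=1,\dots,n,$$
where $g$ is nondecreasing on $[0,1]$ and $x_1<\dots<x_n$. Fix an order $r\ge2$; quadratic splines have $r=3$. Let $S_k$ be the space of splines of order $r$ with simple interior knots $x_{\lfloor jn/k\rfloor}$, $j=1,\dots,k-1$. Let $M_k$ be the set of its nondecreasing members. Note that $S_k\subset S_l$ when $k$ divides $l$, whereas $S_k$ and $S_{k+1}$ are in general not nested.

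Let $\hat g_k$ be any minimizer of $\sum_i|y_i-s(x_i)|$ over $s\in M_k$, and let $L_k$ be the minimum. The criterion is
$$\mathrm{IC}(k)=\log L_k+c\,(k+r-1)/n,\qquad c\ge0. \tag{1}$$
He and Shi took $r=3$ and $c=2$. The choice $c=\frac12\log n$ gives a Schwarz-type criterion. From a fixed starting value $k_0$, their rule selects
$$K_n=\min\{k\ge k_0:\ \mathrm{IC}(k)\le \mathrm{IC}(k+1)\}. \tag{2}$$
We compare it with the look-ahead rule
$$K_n(\alpha)=\min\{k\ge k_0:\ \mathrm{IC}(k)\le \mathrm{IC}(l)\text{ for all }k<l\le k+\lceil k^\alpha\rceil\},\qquad0<\alpha\le1,$$
and with a global minimizer $K_n^*$ of IC over $k_0\le k\le n^{1/4}$.

After selecting a number $K$, He and Shi deleted knots one at a time as long as the criterion did not increase. To cover this step, we call $\tilde g$ a *final fit* at $K$ if
$$\tilde g\in S_K\qquad\text{and}\qquad\sum_i|y_i-\tilde g(x_i)|\le L_Ke^{cK/n}.$$
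Both $\hat g_K$ and the result of the deletion are final fits. We measure accuracy by
$$\mathrm{ASE}(s)=n^{-1}\sum_{i=1}^n\{s(x_i)-g(x_i)\}^2 .$$

## 3. ASYMPTOTIC RESULTS

We use the following conditions. In C3 and C4, $k$ ranges over $1\le k\le n^{1/2}$, and the constants do not depend on $k$ or $n$.

C1. $x_i=Q(i/n)$, where $Q$ is the quantile function of a positive, twice continuously differentiable density $w$ on $[0,1]$.

C2. The $u_i$ are iid with median 0 and $E|u_1|<\infty$. Their density $f$ is Lipschitz near 0, and $f(0)>0$.

C3. For some $m\ge2$ and $A>0$, each $M_k$ contains a spline $s_k$ with $\sup|s_k-g|\le Ak^{-m}$.

C4. For the same $m$, some $a_0>0$, and some closed interval $I\subset(0,1)$, every $s\in S_k$ satisfies $\int_I(s-g)^2\ge a_0^2k^{-2m}$.

C5. The function $g$ has $r+2$ continuous derivatives, $g'>0$ on $[0,1]$, and $g^{(r)}$ is not identically 0.

Condition C3 holds with $m=2$ for every nondecreasing $g$ with a bounded second derivative, by Schoenberg's variation-diminishing approximation. Condition C4 says that the order $k^{-m}$ is exact. It resembles the self-similarity condition of Giné and Nickl (2010). Neither condition requires $g'>0$.

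Condition C5 implies both with $m=r$. Indeed, the usual quasi-interpolant of $g$ is increasing for large $k$. Also, each knot interval on which $|g^{(r)}|$ is bounded away from 0 contributes at least a multiple of $k^{-2r-1}$ to the integral in C4.

Write
$$\sigma=\frac1{2f(0)},\qquad\theta=2c\,f(0)\,E|u_1| .$$

The idea behind the results is as follows. Take $\sigma=1$, and let $D_k$ be $n$ times the squared approximation error. Up to location and scale, $\mathrm{IC}(k)$ behaves like
$$D_k+(2\theta-1)k+2D_k^{1/2}X_k,$$
where $X_k$ is approximately standard normal. The first two terms are smallest when $D_k$ is of order $k$. Because the spaces are not nested, $X_{k+1}-X_k$ is of order 1. One step of the search thus compares a gain of order $D_k/k$ with noise of order $D_k^{1/2}$. The noise takes over when $D_k$ is still of order $k^2$.

**Theorem 1.** Assume C1–C4. For every $k_0$ and every $c\ge0$, possibly depending on $n$ and on the data,
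$$K_n=O_p\big(n^{1/(2m+2)}\big).$$
Moreover, for each $\eta>0$ there is an $a_1>0$ such that
$$\liminf_{n\to\infty}P\big\{\mathrm{ASE}(s)\ge a_1n^{-2m/(2m+2)}\text{ for all }s\in S_{K_n}\big\}\ge1-\eta .$$

The bound covers every spline on the selected knots, so neither knot deletion nor refitting can repair it.

Under C5 the behavior of the rule can be described exactly. Let $B_p$ be the Bernoulli polynomial of degree $p$, extended from $[0,1)$ with period 1. Put
$$a(z)=\frac{g^{(r)}(Q(z))\,Q'(z)^r}{r!},\qquad b=\frac{|B_{2r}(0)|}{(2r)!}\int_0^1g^{(r)}(x)^2w(x)^{1-2r}\,dx,$$
$$\rho_j=\frac{\int_0^1a(z)^2B_{2r}(jz)\,dz}{B_{2r}(0)\int_0^1a(z)^2\,dz},\qquad\beta=\frac{r^2b}{2\sigma^2(1-\rho_1)} .$$
Here $|\rho_1|<1$, because $|B_{2r}(z)|<|B_{2r}(0)|$ for $0<z<1$. Finally, let
$$N_n=\Big\{\frac{(r+1)\beta n}{\log n}\Big\}^{1/(2r+2)},\qquad\gamma_n=\log N_n-\frac32\log\log n+\frac12\log\frac{r+1}{2\pi}.$$

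**Theorem 2.** Assume C1, C2, and C5. There is a constant $k_1$, depending on $r$, $g$, $w$, and $f$, such that the following hold for fixed $k_0\ge k_1$ and $0\le c\le\log n$.

(a) For every real $x$,
$$P\Big\{\frac{\beta n}{2K_n^{2r+2}}-\gamma_n\le x\Big\}\to\exp(-e^{-x}).$$
In particular, $K_n/N_n\to1$ in probability.

(b) Every final fit at $K_n$ satisfies
$$\mathrm{ASE}(\tilde g)=b\,\Big\{\frac{\log n}{(r+1)\beta n}\Big\}^{r/(r+1)}\{1+o_p(1)\}.$$

(c) With probability tending to 1, $K_n$ is the same for all $c\in[0,\log n]$.

*Remark 1.* By part (c), the search stops just before the first increase in the unpenalized loss. The Akaike and Schwarz criteria then agree with each other and with no penalty at all. For $r=3$ the error is of order $(\log n/n)^{3/4}$, compared with $n^{-6/7}$ for the best number of knots. Starting below $k_1$ can only make $K_n$ smaller.

The next result shows that the fault lies in the search and not in the criterion.

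**Theorem 3.** Assume C1–C3, and let $c$ be fixed with $\theta>1/2$.

(a) Every final fit at $K_n^*$ satisfies $\mathrm{ASE}(\tilde g)=O_p(n^{-2m/(2m+1)})$.

(b) Assume also C5, and let $K_\theta=[2rbn/\{(2\theta-1)\sigma^2\}]^{1/(2r+1)}$. Then, in probability,
$$\frac{K_n^*}{K_\theta}\to1,\qquad\frac{\mathrm{ASE}(\hat g_{K_n^*})}{\min_k(bk^{-2r}+\sigma^2k/n)}\to\frac{2r+2\theta-1}{(2r+1)(2\theta-1)^{1/(2r+1)}} . \tag{3}$$

A common safeguard is to try a few more values before stopping. The last theorem shows how many are needed.

**Theorem 4.** Assume C1, C2, and C5, and let $k_0\ge k_1$ and $c\ge0$ be fixed.

(a) Let $0<\alpha\le1/2$. With probability tending to 1, $K_n(\alpha)$ lies between two constant multiples of $(n/\log n)^{1/(2r+2-2\alpha)}$, and $\mathrm{ASE}(\hat g_{K_n(\alpha)})$ lies between two constant multiples of $(\log n/n)^{r/(r+1-\alpha)}$.

(b) Let $1/2<\alpha\le1$ and $\theta>1/2$. Then (3) holds with $K_n(\alpha)$ in place of $K_n^*$.

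*Remark 2.* All four theorems also hold for unconstrained splines. Replace $M_k$ by $S_k$ and omit the monotonicity assumptions on $g$. They hold as well for least squares with $N(0,\sigma^2)$ errors, where $L_k$ is the residual sum of squares and $\theta=c/2$. In that case the remainder in (A.4) is zero, and the facts about random signs used in the Appendix hold for standard normal variables.

## 4. SOME EXAMPLES

The numbers in this section are limits computed from the theorems. We make no claim about small samples.

*Example 1 (A Cubic).* Let $g(x)=x+x^3$, with a uniform design and quadratic splines. Then $b=1/840$ and $\rho_1=0$. The best number of knots is asymptotic to $\{n/(140\sigma^2)\}^{1/7}$. For $k_0\ge k_1$, rule (2) selects about $\{3n/(140\sigma^2\log n)\}^{1/8}$ knots. The ratio of the two errors grows like $n^{3/28}(\log n)^{3/4}$.

*Example 2 (A Rougher Curve).* For $2<m<r$, let
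$$g(x)=x+\tfrac12\sum_{j\ge1}2^{-jm}\sin(2^jx).$$
Then $g''$ is continuous and $g'\ge1/2$, so $g$ meets the assumptions of He and Shi. It suffices to check C3 and C4 for large $k$.

Truncate the series at $2^j\le k$, and let $s_k$ be the quasi-interpolant of the result. The truncated function has $r$th derivative $O(k^{r-m})$. Hence $s_k$ is increasing, $\sup|s_k-g|=O(k^{-m})$, and the jumps of $s_k^{(r-1)}$ are $O(k^{r-1-m})$. This gives C3.

For C4, take $I=[1/4,3/4]$, and suppose that $s\in S_k$ has $\int_I(s-g)^2\le k^{-2m}$. Comparison with $s_k$ shows that the absolute jumps of $s^{(r-1)}$ in $[1/3,2/3]$ sum to $O(k^{r-m})$. Let $\chi$ be a smooth density supported there, and put $\psi=\omega^{-r}(\chi e^{i\omega x})^{(r)}$, where $\omega$ is a power of 2 in $[\Lambda k,2\Lambda k)$. The function $\psi$ is uniformly bounded. Integration by parts gives
$$\Big|\int s\psi\Big|=O(\omega^{-r}k^{r-m}),\qquad\Big|\int g\psi\Big|=\{\tfrac14+o(1)\}\,\omega^{-m}.$$
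For a large constant $\Lambda$ the second quantity dominates, and C4 follows.

As $m$ approaches 2, the lower bound in Theorem 1 approaches $n^{-2/3}$. This is the rate of isotonic regression with no smoothing (Zhang 2002).

*Example 3 (The Constant 2).* The limit in (3) equals 1 only at $\theta=1$, that is, at $c=\{2f(0)E|u_1|\}^{-1}$. Suppose that $f$ has its maximum at 0. Then $P(|u_1|>t)\ge1-2f(0)t$, so $E|u_1|\ge1/\{4f(0)\}$, with equality for uniform errors. Thus 2 is the smallest constant that is never below the efficient one for such densities. With $c=2$, Theorem 3 applies to all of them that satisfy C2. Table 1 shows that little is lost at common error laws.

*Table 1. Limit of the Error Ratio in (3) for Quadratic Splines and $c=2$*

| Errors | Uniform | Normal | Logistic | $t(3)$ | Laplace |
|---|---|---|---|---|---|
| $\theta$ | 1 | $4/\pi$ | $2\log2$ | $16/\pi^2$ | 2 |
| Ratio | 1.000 | 1.013 | 1.023 | 1.049 | 1.099 |

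## APPENDIX: PROOFS

Rescaling the responses changes IC only by a constant, so we take $\sigma=1$. Then $f(0)=1/2$ and $\theta=cE|u_1|$. We write $\lesssim$ and $\asymp$ for bounds up to constants, and "whp" for "with probability tending to 1."

Functions are identified with their values at the design points, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The supremum norm is $|\cdot|_\infty$. Let $P_k$ be the orthogonal projection onto $S_k$, and let $V_k$ be the span of $S_k$ and $g$. Put $\varepsilon_i=\operatorname{sgn}u_i$, $U=\sum|u_i|$, and
$$G(\Delta)=2\sum_i(|u_i-\Delta_i|-|u_i|),\qquad q(\Delta)=\|\Delta\|^2-2\langle\varepsilon,\Delta\rangle .$$
Both functions are convex and vanish at 0. Let
$$G_k=\min_{s\in M_k}G(s-g)=2(L_k-U).$$

Besides the inequalities of Hoeffding, Bernstein, Berry–Esseen, and Slepian, we use the following results.

F1. If $P$ is an orthogonal projection of rank $d$, then $\big|\|P\varepsilon\|^2-d\big|\le C\{(dt)^{1/2}+t\}$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin 2013).

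F2. If $H$ is convex and differentiable, then $\operatorname{var}H(\varepsilon)\le4E\|\nabla H(\varepsilon)\|^2$ (Boucheron, Lugosi, and Massart 2013, chap. 3).

F3. Take at most $n$ unit vectors $v_j$ with entries $O(n^{-1/2})$. The probability that $(\langle\varepsilon,v_j\rangle)_j$ lies in a rectangle differs by $o(1)$, uniformly over rectangles, from that for the centered normal vector with the same covariance (Chernozhukov, Chetverikov, and Kato 2017, prop. 2.1).

F4. For jointly normal standard variables $Z_k$ with correlations $|r_{kl}|\le\bar r<1$,
$$\Big|P(Z_k\le\tau_k\text{ for all }k)-\prod_k\Phi(\tau_k)\Big|\le C(\bar r)\sum_{k<l}|r_{kl}|\exp\Big\{-\frac{\tau_k^2+\tau_l^2}{2(1+|r_{kl}|)}\Big\}$$
(Leadbetter, Lindgren, and Rootzén 1983, sec. 4.2).

F5. If a symmetric matrix has bounded bandwidth and eigenvalues in a fixed compact subset of $(0,\infty)$, then the entries of its inverse are $O(\lambda^{|i-j|})$ for a fixed $\lambda<1$ (Demko 1977).

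We also use the stability of the *B*-spline basis and local quasi-interpolants that reproduce polynomials of order $r$ (Schumaker 1981). For $k=O(n^{1/4})$, each knot interval, or *cell*, has length of order $1/k$ and contains of order $n/k$ nearly equally spaced design points. Hence, for $s\in S_k$,
$$\|s\|^2\asymp n\int s^2,\qquad|s|_\infty\lesssim(k/n)^{1/2}\|s\|,\qquad|s'|_\infty\lesssim k|s|_\infty . \tag{A.1}$$
Under C3, comparison with $s_k$ shows that $\Delta=t(s-g)$, with $0\le t\le1$, satisfies
$$|\Delta|_\infty\lesssim(k/n)^{1/2}\|\Delta\|+k^{1/2-m}. \tag{A.2}$$
Under C3 and C4, applying (A.1) to $s-s_{pk}$ for a large fixed integer $p$ gives
$$\|s-g\|^2\gtrsim nk^{-2m}\qquad(s\in S_k,\ k\le n^{1/4}). \tag{A.3}$$

**Lemma A.1.** Under C2 the following hold whp for all $k\le n^{1/4}$. If $\Delta\in V_k$ and $\max_i|\Delta_i|\le\delta\le1$, then
$$|G(\Delta)-q(\Delta)|\lesssim\delta\|\Delta\|^2+(\delta k\log n)^{1/2}\|\Delta\|+\delta k\log n+1. \tag{A.4}$$
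If $P$ is the projection onto $S_k$ or $V_k$, then
$$\|P\varepsilon\|^2=k+O\{(k\log n)^{1/2}+\log n\}. \tag{A.5}$$

*Proof.* The variable $|u_i-\Delta_i|-|u_i|+\varepsilon_i\Delta_i$ lies in $[0,2|\Delta_i|]$ and vanishes unless $|u_i|\le|\Delta_i|$. Its mean is $\Delta_i^2/2+O(|\Delta_i|^3)$, and its variance is $O(|\Delta_i|^3)$. For a fixed $\Delta$, Bernstein's inequality therefore gives (A.4) with failure probability at most $2n^{-Ck}$, for any chosen $C$.

In the maximum norm, the unit ball of $V_k$ has an $n^{-2}$-net with at most $(3n^2)^{k+r}$ points, and $G-q$ is $O(n)$-Lipschitz on this ball. A union bound proves (A.4). Statement (A.5) follows from F1. ∎

The next lemma expresses the lack of nesting.

**Lemma A.2.** Assume C1 and C4, and fix $A'$. For all sufficiently large $j\le n^{1/4}$, if $s\in S_j$ and $\int(s-g)^2\le A'^2j^{-2m}$, then
$$\|s-\bar s\|^2\gtrsim nj^{-2m}\qquad\text{for every }\bar s\in S_{j+1}.$$

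*Proof.* Take a closed interval $I'\subset(0,1)$ that contains $I$ in its interior. Let $J^2$ be $j^{1-2r}$ times the sum of the squared jumps of $s^{(r-1)}$ in $I'$.

The distance from $i/j$ to the nearest multiple of $1/(j+1)$ is $\min(i,j-i)/\{j(j+1)\}$. Thus the knots of $S_j$ in $I'$ have disjoint neighborhoods, with radii of order $1/j$, on each of which $\bar s$ is a single polynomial. At these knots, $s-\bar s$ has the same jumps as $s$. Equivalence of norms for polynomials on each half of each neighborhood gives
$$\|s-\bar s\|^2\gtrsim nJ^2 .$$

Now fix $p$ with $a_0p^m\ge2A'$, and put $l=\lfloor j/p\rfloor$. On a union of boundedly many adjacent cells of $S_l$, the spline $s$ differs from a polynomial by at most $Cl^{1-r}$ times the sum of its $O(p)$ absolute jumps there. The quasi-interpolant of $s$ in $S_l$ is therefore within $C(p)J$ of $s$ in $L_2(I)$. By C4,
$$a_0l^{-m}\le A'j^{-m}+C(p)J .$$
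Hence $J\gtrsim j^{-m}$. ∎

Under C5, put $e_k=g-P_kg$ and $D_k=\|e_k\|^2$. The leading term of $D_k$ and the role of the Bernoulli polynomial are classical (Barrow and Smith 1978; Agarwal and Studden 1980). We also need the increments of $D_k$ and the angles between different $e_k$.

**Lemma A.3.** Under C1 and C5, the following hold for all sufficiently large $k\le n^{1/4}$.

(a) $|e_k|_\infty\lesssim k^{-r}$ and $|e_k'|_\infty\lesssim k^{1-r}$.

(b) $D_k=nbk^{-2r}\{1+O(k^{-1/2})\}$ and $D_k-D_{k+1}=2rnbk^{-2r-1}\{1+O(k^{-1/2})\}$.

(c) For $1\le j\le k$,
$$\frac{\langle e_k,e_{k+j}\rangle}{(D_kD_{k+j})^{1/2}}=\rho_j+O\Big(k^{-1/2}+\frac{j^2}{k^2}\Big),\qquad\rho_j=O(1/j).$$

*Proof.* The *B*-spline Gram matrix, multiplied by $k/n$, satisfies F5. Thus $P_k$ is uniformly bounded in the supremum norm. Comparison with the quasi-interpolant and (A.1) give (a).

*Localization.* Put $h=1/k$ and $\ell=\lceil C_0\log k\rceil$. For a given cell, solve the least squares problem for $g$ using only the cells within $\ell$ of it. The local fit minus $P_kg$ is the local projection of $e_k$. On this window, $e_k$ is orthogonal to all *B* splines except those cut at its ends. By F5, with $C_0$ large, the two fits differ on the given cell by $O(h^{r+2})$.

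Extend $g$ and $Q$ slightly beyond $[0,1]$ with the same smoothness. For cell $i=0,\dots,k-1$, let $z=(i+\frac12)h$ and write $x=Q(z+hv)$. Put
$$T(v)=\frac{Q(z+hv)-Q(z)}h=v\int_0^1Q'(z+thv)\,dt .$$
Subtract from $g$ its Taylor polynomial of degree $r-1$ at $Q(z)$, and divide by $h^r$. The result is
$$\Gamma(v)=\frac{T(v)^r}{(r-1)!}\int_0^1(1-t)^{r-1}g^{(r)}\{Q(z)+thT(v)\}\,dt .$$

Consider the best approximation of $\Gamma$ in $L_2(dv)$, on $|v|\le\ell+\frac12$, by splines in $T(v)$ with knots at half-integer $v$. For each $v$, both $\Gamma$ and the *B* splines are twice continuously differentiable in $(z,h)$, up to $h=0$, with derivatives $O(\ell^C)$. The eigenvalues of the Gram matrix are bounded away from 0 and infinity. Hence the residual $R(v;z,h)$ and
$$F(z,h)=\int_{-1/2}^{1/2}R(v;z,h)^2\,dv$$
have the same differentiability and bounds. For each of the $2\ell$ cells nearest the endpoints, the window is truncated, and $F$ is replaced by another function with these properties.

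Using the design points in place of $dv$, and the actual knots in place of the half-integers, changes the local problem by $O(\ell^Ck/n)=O(\ell^Ch^2)$.

At $h=0$ we have $\Gamma(v)=a(z)v^r$. The function $v^r-B_r(v+\frac12)$ is a spline of order $r$. Also, $B_r(v+\frac12)$ is orthogonal to every uniform *B* spline on these knots, because it is periodic with mean zero and the translates of a *B* spline sum to 1. By F5,
$$R(v;z,0)=a(z)B_r(v+\tfrac12)+O(k^{-2}),\qquad|v|\le\tfrac12 . \tag{A.6}$$

*Part (b).* Sum over the cells, apply the midpoint rule to $F$, and expand in $h$. For each boundary cell, expand the correction to $F$ about $(z,h)=(0,0)$ or $(1,0)$. This gives
$$k^{2r}D_k/n=A_0+A_1h+O(\ell^Ch^2),$$
where $A_0=\int_0^1F(z,0)\,dz$ and $A_1=O(\ell^C)$ depend on $k$ only through $\ell$. By (A.6),
$$A_0=\int_0^1a^2\int_0^1B_r^2+O(k^{-2})=b+O(k^{-2}).$$
The same $\ell$, and hence the same $A_0$ and $A_1$, may be used for $k+1$. Subtraction proves (b).

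*Part (c).* Put $l=k+j$. By (A.6), with (a) used on the boundary cells,
$$n^{-1}(kl)^r\langle e_k,e_l\rangle=\int_0^1a(z)^2B_r(kz)B_r(lz)\,dz+O(\ell^Ch).$$
Insert the Fourier series $B_r(v)=-r!\sum_{p\ne0}(2\pi ip)^{-r}e^{2\pi ipv}$. The term indexed by $(p,p')$ involves the Fourier coefficient of $a^2$ at frequency $\nu=p'l-pk$, which is $O\{(1+|\nu|)^{-1}\}$.

The terms with $p=p'$ sum to $b\rho_j$, and their sum is $O(1/j)$. If $p\ne p'$, then $|\nu|\ge k/2$ unless both $|p|$ and $|p'|$ exceed $k/(2j)$. These terms therefore sum to $O\{k^{-1}+(j/k)^{2r-2}\}$. ∎

Let $X_k=\langle\varepsilon,e_k\rangle/\|e_k\|$ and $k_*=\lfloor n^{1/(2r+3)}\rfloor$.

**Lemma A.4.** Assume C1, C2, and C5. There are constants $k_1$ and $\kappa>0$ such that the following hold whp, uniformly in $0\le c\le\log n$.

(a) $\mathrm{IC}(k+1)<\mathrm{IC}(k)$ for $k_1\le k\le k_*$.

(b) For $k_*\le k\le n^{2/9}$, we have $|X_k|\le(\log n)^{1/2}$ and
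$$G_k=D_k-k+2D_k^{1/2}\{X_k+O(n^{-\kappa})\}+O\{(k\log n)^{1/2}\}. \tag{A.7}$$
For $k$ and $l$ in this range,
$$\mathrm{IC}(k)\le \mathrm{IC}(l)\iff G_k-G_l\le2\theta(l-k)\{1+o(1)\}. \tag{A.8}$$

(c) In the same range, $\|\hat g_k-g\|^2=(D_k+k)\{1+o(1)\}$. Every final fit at $k$ satisfies $\|\tilde g-g\|^2=D_k+O(D_k/k+k\log n)$.

*Proof.* Hoeffding's inequality gives the bound on $X_k$ for all $k_1\le k\le n^{2/9}$. For such $k$, put
$$\delta=k^{-r}+k(\log n/n)^{1/2},\qquad R^2=n\delta^2/k\asymp D_k/k+k\log n .$$
Then $k\delta\lesssim k^{-1/5}$.

Consider $s=P_kg+v$, with $v\in S_k$ and $\|v\|\le R$. By (A.1) and Lemma A.3(a), $|s-g|_\infty\lesssim\delta$ and $|s'-g'|_\infty\lesssim k\delta$. So $s$ is increasing if $k_1$ is large. Moreover,
$$q(s-g)=D_k+2D_k^{1/2}X_k-\|P_k\varepsilon\|^2+\|v-P_k\varepsilon\|^2 .$$
On this ball $\|s-g\|^2\lesssim D_k+k\log n$. By (A.4), the supremum $\zeta_k$ of $|G-q|$ over the ball satisfies both $\zeta_k\lesssim(k\delta)^{1/2}R^2+1$ and
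$$\zeta_k\lesssim k^{-r}D_k+k^{-1/10}(D_k\log n)^{1/2}+k^{2/5}\log n . \tag{A.9}$$

For large $k_1$ and $n$, we have $\|P_k\varepsilon\|\le R/2$ and $\zeta_k\le R^2/16$. On the sphere $\|v\|=R$, the function $G$ then exceeds its value at $v=P_k\varepsilon$ by at least $R^2/8$. By convexity, all minimizers over $S_k$ lie in the ball and are therefore monotone. Writing $\hat g_k=P_kg+\hat v$, we obtain
$$G_k=D_k+2D_k^{1/2}X_k-\|P_k\varepsilon\|^2+O(\zeta_k),\qquad\|\hat v-P_k\varepsilon\|^2\le2\zeta_k . \tag{A.10}$$
Also, by (1),
$$\mathrm{IC}(k)\le \mathrm{IC}(l)\iff G_k-G_l\le2L_l\{e^{c(l-k)/n}-1\}. \tag{A.11}$$

If $k\le k_*$, then $D_k^{1/2}/k\gtrsim n^{1/(4r+6)}$. The decrement $D_k-D_{k+1}$ is of order $D_k/k$. It dominates $k^{-r}D_k$ when $k_1$ is large. Every other term in (A.10), and the right side of (A.11) with $l=k+1$, is $o(D_k/k)$. This proves (a).

If $k\ge k_*$, then $k^{-r}D_k^{1/2}\lesssim k^{-1/2}$. Now (A.7) and the first claim in (c) follow from (A.5), (A.9), and (A.10). In this range $L_l=nE|u_1|\{1+o(1)\}$, which gives (A.8).

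Finally, a final fit has $G(\tilde g-g)\le G_k+O(k\log n)$. Convexity and the gap of $R^2/8$ on the sphere force $\|\tilde g-P_kg\|\lesssim R$. This completes (c). ∎

### Proof of Theorem 1

Fix $\eta>0$ and a large constant $\Lambda$. Put
$$k=\lceil\Lambda n^{1/(2m+2)}\rceil,\qquad D=nk^{-2m},$$
so that $D^{1/2}/k\to\Lambda^{-m-1}$. For $k\le j\le2k$, let $s_j^\circ$ be the point of $M_j$ nearest to $g$, and let $q_j=\min_{s\in M_j}q(s-g)$. By C3, $\|s_j^\circ-g\|^2\le A^2D$.

We first compare $G_j$ with $q_j$. Consider $\Delta=t(s-g)$, with $s\in S_j$, $0\le t\le1$, and $\|\Delta\|^2\le4A^2D$. By (A.2), $|\Delta|_\infty\lesssim k^{-3/2}$. Lemma A.1 then gives $G(\Delta)-q(\Delta)=o(k)$ and $\langle\varepsilon,\Delta\rangle=o(D)$.

Thus $G$ and $q$ are at most $2A^2D$ at $s_j^\circ-g$. They exceed $3A^2D$ when $\|\Delta\|^2=4A^2D$, and by convexity also beyond that radius. Both minima are therefore attained inside it. So whp, uniformly in $j$,
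$$G_j=q_j+o(k),\qquad G_k-G_{2k}\le3A^2D . \tag{A.12}$$

We next show that $q_j-q_{j+1}$ is seldom small. Write
$$q_j=q(s_j^\circ-g)-H_j(\varepsilon).$$
The function $H_j$ is a maximum of affine functions of $\varepsilon$, so it is convex. Its gradient is $2(\hat s_j-s_j^\circ)$, where $\hat s_j$ is the projection of $g+P_j\varepsilon$ onto $M_j$. Projection onto a convex set does not increase distances, so $\|\nabla H_j\|\le2\|P_j\varepsilon\|$. By F2, $\operatorname{var}H_j\lesssim k=o(D)$. Consequently,
$$q_j-q_{j+1}=d_j+2\langle\varepsilon,v_j\rangle+Y_j,\qquad v_j=s_{j+1}^\circ-s_j^\circ,$$
where $d_j$ is nonrandom and $EY_j^2=o(D)$.

By C3 and (A.1), Lemma A.2 applies to $s_j^\circ$. It gives $\|v_j\|\ge c_1D^{1/2}$, with $c_1>0$ independent of $\Lambda$. By (A.2), $|v_j|_\infty=o(\|v_j\|)$. The Berry–Esseen inequality now shows that, for large $n$ and all $k\le j<2k$,
$$P\{|q_j-q_{j+1}|\le\eta c_1D^{1/2}\}\le\eta/2 .$$
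By Markov's inequality, with probability at least $1-\eta$, at least half of these $k$ differences exceed $\eta c_1D^{1/2}$ in absolute value.

If $K_n\ge2k$, then IC is decreasing on $[k,2k]$. Because $c\ge0$, so is $G_j$. On the events just described, (A.12) then yields
$$\tfrac13k\eta c_1D^{1/2}\le\sum_{j=k}^{2k-1}|G_j-G_{j+1}|=G_k-G_{2k}\le3A^2D .$$
This is impossible for large $n$ if $\Lambda^{m+1}>9A^2/(\eta c_1)$. Hence $\limsup P(K_n\ge2k)\le\eta$. The bound on the error follows from (A.3). ∎

### Proof of Theorem 2

By Lemma A.4(a), whp the search passes $k_*$. Put
$$Z_k=\frac{\langle\varepsilon,e_{k+1}-e_k\rangle}{\|e_{k+1}-e_k\|},\qquad\tau_k=(\beta n)^{1/2}k^{-r-1}.$$
Lemma A.3 gives
$$\|e_{k+1}-e_k\|^2=2(1-\rho_1)D_k\{1+O(k^{-1/2})\},\qquad\frac{D_k-D_{k+1}}{2\|e_{k+1}-e_k\|}=\tau_k\{1+O(k^{-1/2})\}.$$
For $k_*\le k\le n^{1/(2r+2)}$ we have $D_k^{1/2}\gtrsim k$. After decreasing $\kappa$, (A.7) and (A.8) show that whp, uniformly in these $k$ and in $c$,
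$$\mathrm{IC}(k)\le \mathrm{IC}(k+1)\iff Z_k\ge\tau_k\{1+O(n^{-\kappa})\}. \tag{A.13}$$
We may bracket the random error in (A.13) between two deterministic errors of the same order. The calculation below applies to both.

Fix $x$, and let $k_x$ be the largest integer with $\tau_{k_x}^2/2\ge\gamma_n+x$. Then $k_x/N_n\to1$ and
$$\tau_{k_x}^2=2(\gamma_n+x)+o(1)=\{1+o(1)\}\frac{\log n}{r+1}.$$
Let $W$ be the set of integers $k$ with $k_x\{1-(\log n)^{-2/3}\}<k\le k_x$.

To the left of $W$, we have $\tau_k^2/2\ge\gamma_n+c_2(\log n)^{1/3}$ for some $c_2>0$. By Hoeffding's inequality, the probability of stopping there is at most
$$o(1)+CN_n\exp\{-\gamma_n-c_2(\log n)^{1/3}\}\to0 .$$

The coefficients of $Z_k$ are $O(n^{-1/2})$, so on $W$ we may replace $(Z_k)$ by a normal vector, by F3. By Lemma A.3(c), its correlations are
$$r_{k,k+j}=\tilde\rho_j+O\{(\log n)^{-4/3}\},\qquad\tilde\rho_j=\frac{2\rho_j-\rho_{j-1}-\rho_{j+1}}{2(1-\rho_1)}=O(1/j).$$
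As a limit of correlations, $\tilde\rho$ is the correlation function of a stationary sequence. If $|\tilde\rho_j|=1$ for some $j\ge1$, the same would hold at every multiple of $j$, which contradicts $\tilde\rho_j\to0$. Hence all the correlations are bounded in absolute value by some $\bar r<1$.

Uniformly on $W$,
$$\tfrac12(\tau_k^2-\tau_{k_x}^2)=(r+1)\tau_{k_x}^2\,\frac{k_x-k}{k_x}\,\{1+o(1)\}.$$
Mills' ratio and summation of a geometric series give
$$\sum_{k\in W}\{1-\Phi(\tau_k)\}=\frac{k_x\exp(-\tau_{k_x}^2/2)}{(2\pi)^{1/2}(r+1)\tau_{k_x}^3}\{1+o(1)\}\to e^{-x}.$$
In particular, $\sum_We^{-\tau_k^2/2}\lesssim(\log n)^{1/2}$. The factors $1+O(n^{-\kappa})$ in (A.13) do not affect these estimates.

Now apply F4. Pairs at most $(\log n)^2$ apart contribute at most
$$N_n^{1-2/(1+\bar r)+o(1)}\to0 .$$
The other pairs have correlations $O\{(\log n)^{-4/3}\}$, and contribute at most
$$C(\log n)^{-4/3}\Big(\sum_We^{-\tau_k^2/2}\Big)^2\to0 .$$
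Therefore $P(K_n>k_x)\to\exp(-e^{-x})$, which proves (a).

Part (b) follows from Lemma A.4(c), because $D_{K_n}\asymp K_n^2\log n$.

For (c), two values of $c$ can lead to different decisions at $k\in W$ only if $|Z_k-\tau_k|\lesssim n^{-\kappa}\tau_k$. By the Berry–Esseen inequality, the probability that this happens for some $k\in W$ is
$$O(n^{-\kappa}\log n+N_nn^{-1/2})\to0 .$$
Letting $x\to-\infty$ completes the proof. ∎

### Proof of Theorem 3

(a) Put $k^\circ=\lceil n^{1/(2m+1)}\rceil$. By C3 and Lemma A.1, $G_{k^\circ}\le Ck^\circ$ whp. The inequality $\mathrm{IC}(K_n^*)\le \mathrm{IC}(k^\circ)$ then gives
$$G_{K_n^*}\le Ck^\circ-\{2\theta+o(1)\}K_n^* . \tag{A.14}$$

Every $S_k$ with $k\le n^{1/4}$ is contained in an $S_l$ with $n^{1/4}\le l\le2n^{1/4}$. Let $\Delta=t(s-g)$, with $s\in S_k$, $0\le t\le1$, and $\|\Delta\|^2\le n^{1/4}\log n$. Applying (A.2) in $S_l$ gives $|\Delta|_\infty\lesssim n^{-1/5}$.

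Choose $1<\lambda<2\theta$, and let $P$ be the projection onto $V_k$. Then
$$2\langle\varepsilon,\Delta\rangle\le\lambda^{-1}\|\Delta\|^2+\lambda\|P\varepsilon\|^2,$$
and Lemma A.1 yields
$$G(\Delta)\ge\{1-\lambda^{-1}-o(1)\}\|\Delta\|^2-\{\lambda+o(1)\}k-o(k^\circ). \tag{A.15}$$
When $\|\Delta\|^2=n^{1/4}\log n$, the right side is of larger order than $k^\circ$. By convexity, every $s\in S_k$ with $G(s-g)\le Ck^\circ$ lies inside this radius.

Combining (A.14) and (A.15) gives $K_n^*\lesssim k^\circ$. A final fit then has $G(\tilde g-g)\le Ck^\circ$, and (A.15) gives $\|\tilde g-g\|^2\lesssim k^\circ$.

(b) By the proof of (a) with $m=r$, and by (A.3), whp $k_*\le K_n^*\le n^{2/9}$. Uniformly in this range, (A.7) gives
$$2nE|u_1|\Big\{\mathrm{IC}(k)-\log U-\frac{c(r-1)}n\Big\}=\{nbk^{-2r}+(2\theta-1)k\}\{1+o(1)\}.$$
The leading term is minimized at $K_\theta$, so $K_n^*/K_\theta\to1$. At $k=K_\theta$ we have $nbk^{-2r}=(2\theta-1)k/(2r)$. Lemma A.4(c) now gives (3). ∎

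### Proof of Theorem 4

By Lemma A.4(a), whp the search again passes $k_*$.

(a) Put $N=(n/\log n)^{1/(2r+2-2\alpha)}$. For $k_*\le k=O(N)$ we have $D_k\gtrsim k\log n$. If also $0<l-k\le3k^\alpha$, then (A.7) and (A.8) give
$$\mathrm{IC}(k)\le \mathrm{IC}(l)\iff X_l-X_k\ge\nu_{kl}+O(1), \tag{A.16}$$
where
$$\nu_{kl}=\frac{D_k-D_l}{2D_k^{1/2}}\asymp\frac{l-k}{k^\alpha}\Big(\frac Nk\Big)^{r+1-\alpha}(\log n)^{1/2}.$$

Let $\Lambda$ be a large constant. For $k\le N/\Lambda$ and $l=k+\lceil k^\alpha\rceil$, we have $\nu_{kl}>3(\log n)^{1/2}$. Since $|X_l-X_k|\le2(\log n)^{1/2}$, the search does not stop at such $k$.

For the upper bound, put $M=\lceil\Lambda N\rceil$ and $t=(2\log M)^{1/2}$. Let $W$ be the set of integers in $[M,M+M^{.9}]$. If $\Lambda$ is large, then $\nu_{kl}\le.01t$ for $k\in W$ and $l-k\le3M^\alpha$.

Choose about $M^{.85}$ indices in $W$, spaced $\lceil M^{.05}\rceil$ apart. By Lemma A.3(c), the corresponding $X_k$ have pairwise correlations $o(1)$. Because $.85>.9^2$, F3 and Slepian's inequality show that whp some $k\in W$ has $X_k\le-.9t$.

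There are $O(M^{1.4})$ pairs with $k\in W$ and $\log n\le l-k\le3M^\alpha$. For each of them, $X_k+X_l$ has variance $2+o(1)$, so Hoeffding's inequality gives
$$P(X_k+X_l\le-1.75t)\le M^{-1.53+o(1)} .$$
Whp, no such pair has $X_k+X_l\le-1.75t$.

For the index $k$ found above, it follows that $X_l-X_k\ge.05t$ whenever $\log n\le l-k\le3M^\alpha$. By (A.16), $\mathrm{IC}(k)\le \mathrm{IC}(l)$ for all these $l$. A minimizer of IC on $[k,k+\log n]$ therefore minimizes it on $[k,k+3M^\alpha]$, and so satisfies the stopping condition.

Thus $N/\Lambda\le K_n(\alpha)\le2M$ whp. The order of the error follows from Lemma A.4(c).

(b) By Theorem 3(b), whp $K_n^*$ satisfies the stopping condition. Hence $K_n(\alpha)\le K_\theta\{1+o_p(1)\}$.

For the lower bound, fix $\eta>0$ and put $\alpha'=\min(\alpha,3/4)$. For $k_*\le k\le(1-\eta)K_\theta$, take $l=k+\lceil k^{\alpha'}\rceil$. By Lemma A.3(b),
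$$D_k-D_l-\{2\theta-1+o(1)\}(l-k)\gtrsim k^{\alpha'-1}D_k\gtrsim k^{\alpha'-1/2}D_k^{1/2},$$
where we used $D_k\gtrsim k$. The remaining terms in (A.7) are $O\{(D_k\log n)^{1/2}\}$. They are of smaller order because $\alpha'>1/2$ and $k\ge k_*$.

By (A.8), $\mathrm{IC}(l)<\mathrm{IC}(k)$, so the search does not stop at $k$. Therefore $K_n(\alpha)/K_\theta\to1$ in probability, and Lemma A.4(c) gives (3). ∎
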